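\documentclass[12pt, onecolumn, draftclsnofoot]{IEEEtran}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{cite}
\usepackage{tikz}

\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}{Definition}
\newtheorem{Example}{Example}

\newcommand{\floor}[1]{\left\lfloor{#1}\right\rfloor}

\begin{document}
\title{Covering a Tree by Parallel Flows: A Short Proof Based on Edge Coloring}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ji, Yang, Zhang and Tay showed that exactly $\floor{(d_{\max}+1)/2}$ families of vertex-disjoint paths are needed to cover a tree of maximal degree $d_{\max}\geq 2$, even if no path may end at a vertex of degree $d_{\max}$. Their proof reduces to regular trees and then treats three cases, two of them by separate inductions. We give a self-contained proof of a few lines. It colors the edges greedily by residues modulo $d_{\max}$ and takes the colors in consecutive pairs. Pairing colors is a classical device in the study of linear arboricity. The point here is that, when the pairing wraps around, it also enforces the condition on the ends of the paths, for even and odd degrees alike.
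\end{abstract}

\section{Introduction}

Suppose we wish to cover the edges of a graph by a few families of paths, with the paths in each family being vertex-disjoint. The rows and the columns of a rectangular grid form two such families, and their paths stop only at the border of the grid. Ji, Yang, Zhang and Tay \cite{Ji19} call a family of disjoint paths with ends in a prescribed boundary a \emph{parallel flow}. Their graph convolutional network shares one dimensional filters along each flow, so it is desirable to use few flows. Their main theorem finds the minimum for a tree of maximal degree $d_{\max}$, whose boundary is the set of vertices of smaller degree. The answer is $\floor{(d_{\max}+1)/2}$.

Without the boundary condition, the question is much older. A \emph{linear forest} is a forest of maximal degree at most $2$, and the \emph{linear arboricity} of a graph, introduced by Harary \cite{Har70}, is the least number of linear forests that partition its edges. Akiyama, Exoo and Harary \cite{Aki80} showed that it equals $\floor{(d_{\max}+1)/2}$ for a tree. The standard proof of their result merges the classes of a proper edge coloring two at a time. If $d_{\max}$ is even, the resulting partition satisfies the boundary condition automatically. If $d_{\max}$ is odd, no partition does, and the flows have to overlap. The odd case accounts for most of the proof in \cite{Ji19}, which is the only earlier proof of the full theorem that we know.

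In this paper, we borrow the pairing of colors and let it wrap around, so that a leftover color is paired with the first color again. Such reuse is familiar for cubic graphs, where a proper $3$-edge-coloring yields two $2$-factors that cover the edges (see, e.g., \cite[Ch.~6]{Die17}). Our contribution is the observation that these classical devices prove the whole theorem at once: a vertex of maximal degree sees every color, so a maximal two-colored path cannot stop there.

Section~\ref{sec:pf} recalls the definitions and states the theorem. Section~\ref{sec:cmp} compares the proof with the earlier arguments, and Section~\ref{sec:con} concludes. The complete proof is in Appendix~\ref{sec:pt} and relies on no cited result.

\section{Parallel flows} \label{sec:pf}

This section fixes the terminology, which is that of \cite{Ji19}, and states the theorem together with a consequence of its proof. Throughout, $G=(V,E)$ is a finite simple graph of maximal degree $d_{\max}$, and $V'\subset V$ is called its \emph{boundary}.

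\begin{Definition}\
\begin{enumerate}[(a)]
\item By a \emph{path} we mean a connected subgraph of maximal degree at most $2$, so that single vertices and cycles are included. It is \emph{non-extendable} if all its vertices of degree $1$ lie in $V'$.
\item A \emph{parallel flow} is a set of pairwise vertex-disjoint, non-extendable paths.
\item A \emph{cover} of $G$ is a set of parallel flows such that every edge lies on a path of at least one flow. We write $\mu(G,V')$ for the least number of flows in a cover.
\end{enumerate}
\end{Definition}

\begin{Definition}
An edge coloring is \emph{proper} if the edges at each vertex have distinct colors.
\end{Definition}

\begin{Theorem}[{\cite[Theorem~1]{Ji19}}] \label{thm:main}
Let $G$ be a tree other than a single edge, and let $V'=\{v\in V : \deg v<d_{\max}\}$. Then
\begin{align*}
\mu(G,V')=\floor{(d_{\max}+1)/2}.
\end{align*}
\end{Theorem}
\begin{IEEEproof}
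The proof is given in Appendix~\ref{sec:pt}.
\end{IEEEproof}

The single edge is not excluded explicitly in \cite{Ji19}, but it has to be. For that tree $V'$ is empty, so its edge lies on no non-extendable path and there is no cover at all.

The proof uses the assumption that $G$ is a tree only to obtain a proper edge coloring with $d_{\max}$ colors. K\H{o}nig's theorem \cite{Kon16} states that every bipartite graph has such a coloring. The same proof therefore gives the following.

\begin{Corollary}
Let $d_{\max}\geq 2$ and $V'=\{v\in V : \deg v<d_{\max}\}$. If $G$ has a proper edge coloring with $d_{\max}$ colors, in particular if $G$ is bipartite, then $\mu(G,V')=\floor{(d_{\max}+1)/2}$.
\end{Corollary}

\section{Comparison with earlier arguments} \label{sec:cmp}

We first list the steps of the original proof that are no longer needed, and then explain what the theorem requires beyond the linear arboricity of a tree.

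\subsection{The original proof}

The proof in \cite[Appendix~A]{Ji19} begins with regular trees, in which all vertices other than leaves have degree $d_{\max}$. For even $d_{\max}$, it colors the edges so that each color occurs twice at every such vertex. For $d_{\max}=3$, it extends two flows by induction on $|V|$, with two subcases. For odd $d_{\max}\geq 5$, it builds a flow through all vertices of maximal degree, removes it, and applies induction on $d_{\max}$. A general tree is then embedded in a regular one, and the cover is restricted by means of \cite[Lemma~1(b)]{Ji19}. In Appendix~\ref{sec:pt} below, one greedy coloring of the given tree replaces the three constructions, the embedding and the restriction lemma.

\subsection{Linear arboricity revisited}

Let $d_{\max}$ be odd. In any partition of $E$ into linear forests, a vertex of degree $d_{\max}$ has exactly one edge in some forest, and this violates the boundary condition. One might hope to take an optimal partition, as supplied by \cite{Aki80}, and prolong the offending paths. This can fail.

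\begin{Example} \label{eg:tree}
Consider the tree in Fig.~\ref{fig:tree}, for which $d_{\max}=3$ and $V'$ is the set of leaves. The linear forests $\{avb\}$ and $\{cv,\ a_1aa_2,\ b_1bb_2\}$ partition its edges. The second cannot be enlarged to a parallel flow: continuing $cv$ beyond $v$ would give $a$ or $b$ degree $3$.

Now use the coloring in the figure. Colors $1$ and $2$ give the flow $\{cvaa_2,\ b_1bb_2\}$. Colors $3$ and $4\equiv 1 \pmod 3$ give the flow $\{cvbb_1,\ a_1aa_2\}$. These two flows cover the tree, and they share the edges of color $1$.
\end{Example}

\begin{figure}[!htb]
\centering
\begin{tikzpicture}[vx/.style={circle,draw,inner sep=0pt,minimum size=7mm}]
\node[vx] (c) at (0,1.4) {$c$};
\node[vx] (v) at (0,0) {$v$};
\node[vx] (a) at (-2,0) {$a$};
\node[vx] (b) at (2,0) {$b$};
\node[vx] (a1) at (-3.7,0.9) {$a_1$};
\node[vx] (a2) at (-3.7,-0.9) {$a_2$};
\node[vx] (b1) at (3.7,0.9) {$b_1$};
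\node[vx] (b2) at (3.7,-0.9) {$b_2$};
\draw[line width=1.8pt] (c) -- node[right] {$1$} (v);
\draw (v) -- node[below] {$2$} (a);
\draw (v) -- node[below] {$3$} (b);
\draw (a) -- node[above] {$3$} (a1);
\draw[line width=1.8pt] (a) -- node[below] {$1$} (a2);
\draw[line width=1.8pt] (b) -- node[above] {$1$} (b1);
\draw (b) -- node[below] {$2$} (b2);
\end{tikzpicture}
\caption{The tree of Example~\ref{eg:tree} with a proper edge coloring. The thick edges belong to both flows.} \label{fig:tree}
\end{figure}

\section{Conclusion} \label{sec:con}

We have shown that an optimal cover of a tree by parallel flows can be read off from a greedy edge coloring. The boundary condition, which separates the theorem of \cite{Ji19} from the classical result on linear arboricity, holds as soon as the colors are paired modulo $d_{\max}$.

\appendices

\section{Proof of Theorem~\ref{thm:main}} \label{sec:pt}

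A single vertex has the empty cover, so we may assume that $d=d_{\max}\geq 2$. Let $m=\floor{(d+1)/2}$, the least integer with $2m\geq d$. A parallel flow contains at most two of the edges at a vertex of degree $d$. Hence $\mu(G,V')\geq m$.

For the reverse inequality, grow $G$ from one vertex by attaching one leaf at a time. Each new edge meets at most $d-1$ earlier edges, so we can color it by a residue modulo $d$ that none of them has. The resulting coloring is proper. A vertex outside $V'$ has $d$ edges, and therefore has exactly one edge of each color.

For $i=1,\ldots,m$, let $H_i$ be the subgraph formed by the edges of colors $2i-1$ and $2i$ modulo $d$. These two colors are distinct, as $d\geq 2$. Thus every vertex has at most two edges in $H_i$, and every vertex outside $V'$ has exactly two. The components of $H_i$ are therefore vertex-disjoint, non-extendable paths, that is, they form a parallel flow. Since $2m\geq d$, the numbers $1,\ldots,2m$ represent every color, so these flows cover $G$. Hence $\mu(G,V')\leq m$. \hfill$\blacksquare$

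\begin{thebibliography}{9}

\bibitem{Ji19}
F.~Ji, J.~Yang, Q.~Zhang, and W.~P. Tay, ``GFCN: A new graph convolutional network based on parallel flows,'' arXiv:1902.09173, 2019.

\bibitem{Har70}
F.~Harary, ``Covering and packing in graphs, I,'' \emph{Ann. New York Acad. Sci.}, vol.~175, pp.~198--205, 1970.

\bibitem{Aki80}
J.~Akiyama, G.~Exoo, and F.~Harary, ``Covering and packing in graphs III: Cyclic and acyclic invariants,'' \emph{Math. Slovaca}, vol.~30, no.~4, pp.~405--417, 1980.

\bibitem{Die17}
R.~Diestel, \emph{Graph Theory}, 5th~ed. Berlin: Springer, 2017.

\bibitem{Kon16}
D.~K\H{o}nig, ``\"Uber Graphen und ihre Anwendung auf Determinantentheorie und Mengenlehre,'' \emph{Math. Ann.}, vol.~77, pp.~453--465, 1916.

\end{thebibliography}

\end{document}
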